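# A Short Convergence Proof for the Inexact Modified Subgradient Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the existence and convergence theorems of Burachik, Kaya and Mammadov for the inexact modified subgradient (IMSG) algorithm, under their hypotheses. The problem has continuous data, a compact domain and finitely many equality constraints, and the step-sizes satisfy a Polyak-type lower bound. The main point is that the dual sequence is bounded when a dual solution exists and the multiplier steps are bounded. We deduce this from one linear inequality, by sorting the constraint residuals into orthants. In place of bounded steps, the argument needs only that the subproblem errors be at most a constant multiple of the residual norms. In particular, if a dual solution exists and the subproblems are solved exactly, the dual sequence is bounded for all positive step-sizes.

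**Key words:** Nonconvex optimization, Sharp augmented Lagrangian, Modified subgradient method, Inexact minimization, Dual convergence.

**Mathematical Subject Classification:** 90C26; 49M29; 90C46

## 1 Introduction

Let $X\subset\mathbb{R}^n$ be nonempty and compact, and let $f_0:\mathbb{R}^n\to\mathbb{R}$ and $f:\mathbb{R}^n\to\mathbb{R}^m$ be continuous. This note concerns the problem

$$(P)\qquad \text{Minimize } f_0(x)\quad\text{subject to } x\in X,\ \ f(x)=0 .$$

The modified subgradient algorithm of Gasimov [7], developed further in [1], solves the dual of (P) defined by the sharp augmented Lagrangian [8, Example 11.58]. Burachik, Kaya and Mammadov [4] introduced its inexact version, IMSG. Under a lower bound on the step-sizes, they proved that the dual sequence is bounded if and only if a dual solution exists and the multiplier steps are bounded. In that case the dual sequence converges to a dual solution, and every accumulation point of an auxiliary primal sequence solves (P) [4, Theorems 4.1–4.3].

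The difficult part is the boundedness of the multipliers $u_k$ and the penalty parameters $c_k$. The proof in [4] supposes that $c_k\to\infty$ and expands $\|u_{k+1}-\bar u\|^2$ for a dual solution $(\bar u,\bar c)$. It estimates the cross term by a subgradient inequality and absorbs the quadratic term using the bound on the steps. This shows that $\{u_k\}$ is bounded, and a second use of the subgradient inequality gives a contradiction. The same scheme appears in later work on related methods, by Burachik and Liu [5, Proposition 4.5] and by Romero, Fernández and Torres [9, Lemmas 2.2 and 2.3]. Dolgopolik's general convergence theorem [6, Theorem 1] does not supply this step: it assumes that the constraint violation tends to zero, and it treats dual accumulation points only if they exist.

We replace this scheme by a direct argument (Lemma 4.1). Comparing the $k$th iterate with a dual solution gives a uniform bound on a sum of nonnegative terms, one for each earlier iteration. If an earlier residual lies in the same orthant as the current one, its term is at least the increase of the penalty parameter at that iteration. There are finitely many orthants, so the total increase is finite. No distance estimate is needed, and since no quadratic term arises, neither is an upper bound on the steps. It suffices that the errors be at most proportional to the residual norms. We have not seen this argument in the literature on these methods.

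The other ingredients are known, and we prove each where it is used. The terms above are nonnegative by the Cauchy–Schwarz step that makes the dual values monotone (see [7] and [4, Proposition 3.1(c)]). The observation that a bounded dual sequence converges, which makes the Fejér-type argument of [4, Theorem 4.2] unnecessary, appears in [5, Proposition 4.1]. Recovering primal solutions by raising the penalty parameter is an idea of [1], adapted to inexact minimization in [4]. Our proofs invoke no result from these papers, and they do not use the zero duality gap theorem.

Sections 2 and 3 set up the dual problem and the algorithm. Section 4 proves the three theorems of [4]. Section 5 gives a by-product for the practical step-size rule of that paper.

## 2 Duality Framework

For $x\in X$ and $z=(u,c)\in\mathbb{R}^m\times\mathbb{R}_+$, the *sharp augmented Lagrangian* and the *dual function* are

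$$L(x,z):=f_0(x)+c\|f(x)\|-\langle u,f(x)\rangle,\qquad H(z):=\min_{x\in X}L(x,z),$$

where the norm is Euclidean. The *dual problem* is

$$(D)\qquad \text{Maximize } H(z)\quad\text{subject to } z\in\mathbb{R}^m\times\mathbb{R}_+ .$$

Write $\overline H$ for its optimal value, and $S(P)$, $S(D)$ for the two solution sets. For $r\ge0$, the set of *$r$-minimizers* is

$$X_r(z):=\{x\in X: L(x,z)\le H(z)+r\}.$$

We use three immediate consequences of these definitions:

$$x\in X_r(z)\ \Longrightarrow\ L(x,z)\le\overline H+r, \tag{1}$$

$$z\in S(D)\iff L(x,z)\ge\overline H\ \text{ for all }x\in X, \tag{2}$$

$$x\in X,\ f(x)=0\ \Longrightarrow\ \overline H\le f_0(x). \tag{3}$$

The last one is weak duality. It holds because $H(z)\le L(x,z)=f_0(x)$ for every $z$ when $x$ is feasible.

## 3 The IMSG Algorithm

We write $z_k:=(u_k,c_k)$, $H_k:=H(z_k)$ and $g_k:=f(x_k)$. The residual $g_k$ is called $f_k$ in [4].

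**The IMSG Algorithm [4]:**

**Step 0** Fix a tolerance $r^*>0$, errors $r_k\ge0$ and a starting point $z_0\in\mathbb{R}^m\times\mathbb{R}_+$. Put $k=0$.

**Step k.0** Compute some $x_k\in X_{r_k}(z_k)$. If $g_k=0$ and $r_k\le r^*$, stop. If $g_k=0$ and $r_k>r^*$, halve $r_k$ and repeat this step.

**Step k.1** Choose $s_k,\varepsilon_k>0$ and put

$$u_{k+1}:=u_k-s_kg_k,\qquad c_{k+1}:=c_k+(s_k+\varepsilon_k)\|g_k\|.$$

Increase $k$ by one and return to Step k.0.

**Remark 3.1** For each $k$, Step k.0 is repeated only finitely often, and $x_k$, $r_k$ denote the final values. If the algorithm stops, then $x_k$ is feasible and $\overline H\le f_0(x_k)\le H_k+r^*\le \overline H+r^*$. By (3), $x_k$ and $z_k$ are then optimal to within $r^*$. As in [4], the convergence results concern the other case. **From here to the end of Section 4 the run is infinite**, so that $g_k\ne0$ for all $k$.

Let $d_k:=c_{k+1}-c_k$. By Step k.1,

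$$\|u_{k+1}-u_k\|=s_k\|g_k\|\le d_k. \tag{4}$$

This gives the following known fact (compare [4, Lemma 3.1] and [5, Proposition 4.1]).

**Lemma 3.1** *The sequence $\{z_k\}$ is bounded if and only if $\sum_k d_k<\infty$, and in that case it converges.*

*Proof.* If $\{z_k\}$ is bounded, so are the partial sums $\sum_{j<k}d_j=c_k-c_0$. If $\sum_kd_k<\infty$, then by (4) the increments of both $\{c_k\}$ and $\{u_k\}$ are absolutely summable, so $\{z_k\}$ converges. □

## 4 Existence and Convergence

The assumptions of [4] are the following.

**(A1)** There are $\eta,\theta>0$ such that $s_k\|g_k\|^2\ge\eta(\overline H-H_k)+\theta r_k$ for all $k$.

**(A2)** $\sup_k s_k\|g_k\|<\infty$.

We also consider a condition on the errors.

**(A3)** There is $M\ge0$ such that $r_k\le M\|g_k\|$ for all $k$.

Since $H_k\le\overline H$, (A1) gives $\theta r_k/\|g_k\|\le s_k\|g_k\|$. Hence (A1) and (A2) together imply (A3).

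The next lemma is the new step. It holds for arbitrary $s_k,\varepsilon_k>0$.

**Lemma 4.1** *If $S(D)\neq\emptyset$ and (A3) holds, then $\sum_kd_k<\infty$.*

*Proof.* Take $\bar z=(\bar u,\bar c)\in S(D)$ and put $e_k:=g_k/\|g_k\|$. By (1) and (2), $L(x_k,z_k)\le L(x_k,\bar z)+r_k$. Cancelling $f_0(x_k)$ and dividing by $\|g_k\|$ gives

$$c_k-\langle u_k,e_k\rangle\le\bar c-\langle\bar u,e_k\rangle+M.$$

Substitute $c_k=c_0+\sum_{j<k}d_j$ and $u_k=u_0-\sum_{j<k}s_jg_j$. With $C:=\bar c-c_0+\|u_0-\bar u\|+M$, we obtain

$$\sum_{j<k}\bigl(d_j+s_j\langle g_j,e_k\rangle\bigr)\le C\qquad\text{for all }k. \tag{5}$$

Every term of this sum is nonnegative, by (4) and the Cauchy–Schwarz inequality. If $g_j$ and $g_k$ lie in the same closed orthant of $\mathbb{R}^m$, then $\langle g_j,e_k\rangle\ge0$, so the $j$th term is at least $d_j$.

Fix a closed orthant, and let $J$ be the set of indices $j$ for which it contains $g_j$. Then (5) yields

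$$\sum_{j\in J,\ j<k}d_j\le C\qquad\text{for all }k\in J.$$

Thus $\sum_{j\in J}d_j<\infty$: this is trivial if $J$ is finite, and otherwise we let $k\to\infty$ in $J$. Adding over the $2^m$ orthants proves the lemma. □

It remains to pass to the limit.

**Lemma 4.2** *If (A1) holds and $\{z_k\}$ is bounded, then $H_k\to\overline H$, $r_k\to0$, and $\{z_k\}$ converges to a point of $S(D)$.*

*Proof.* By Lemma 3.1, $d_k\to0$ and $\{z_k\}$ has a limit $\hat z\in\mathbb{R}^m\times\mathbb{R}_+$. By (A1) and (4),

$$\eta(\overline H-H_k)+\theta r_k\le d_k\max_{x\in X}\|f(x)\|\longrightarrow0 .$$

Both terms on the left are nonnegative, so $H_k\to\overline H$ and $r_k\to0$. For every $x\in X$ we then have $L(x,\hat z)=\lim_kL(x,z_k)\ge\lim_kH_k=\overline H$. Hence $\hat z\in S(D)$ by (2). □

The next three theorems contain every assertion of [4, Theorems 4.1–4.3]. Statement (c) of Theorem 4.1 is an addition, and the last assertion of [4, Theorem 4.2] appears here as Theorem 4.3(b).

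**Theorem 4.1** *Under (A1), each of the following statements implies the other two.*

*(a) $\{z_k\}$ is bounded.*

*(b) A dual solution exists and (A2) holds.*

*(c) A dual solution exists and (A3) holds.*

*Proof.* If (a) holds, then $S(D)\ne\emptyset$ by Lemma 4.2, and $s_k\|g_k\|=\|u_{k+1}-u_k\|$ is bounded. This is (b). Since (A1) and (A2) imply (A3), (b) implies (c). Lemmas 4.1 and 3.1 show that (c) implies (a). □

**Theorem 4.2 (Dual Convergence)** *Let $S(D)\neq\emptyset$, and let (A1) hold together with (A2) or (A3). Then $z_k\to\hat z$ for some $\hat z\in S(D)$. Moreover, $H_k\to\overline H$ and $r_k\to0$.*

*Proof.* The sequence $\{z_k\}$ is bounded by Theorem 4.1, so Lemma 4.2 applies. □

**Theorem 4.3 (Primal Convergence)** *Under the hypotheses of Theorem 4.2, the following hold.*

*(a) If $\beta>0$ is fixed and $\tilde x_k\in X_{r_k}(u_k,c_k+\beta)$ for all $k$, then every accumulation point of $\{\tilde x_k\}$ belongs to $S(P)$.*

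*(b) Every feasible accumulation point of $\{x_k\}$ belongs to $S(P)$.*

*Proof.* We treat both parts at once, taking $\beta=0$ and $\tilde x_k=x_k$ in (b). By (1),

$$L(\tilde x_k,z_k)+\beta\|f(\tilde x_k)\|\le\overline H+r_k .$$

Let $\tilde x\in X$ be the accumulation point in question, and pass to the limit along a subsequence converging to it. Theorem 4.2 and (2) give

$$L(\tilde x,\hat z)+\beta\|f(\tilde x)\|\le\overline H\le L(\tilde x,\hat z). \tag{6}$$

In (a) this forces $f(\tilde x)=0$, and in (b) that equality is assumed. So (6) reduces to $f_0(\tilde x)=\overline H$, and $\tilde x\in S(P)$ by (3). □

**Remark 4.1** With exact minimization ($r_k=0$ for all $k$), (A3) is automatic. If $S(D)\ne\emptyset$, Lemmas 4.1 and 3.1 then show that $\{z_k\}$ converges for every choice of positive step-sizes. Assumption (A1) serves only to make the limit optimal.

**Remark 4.2** Assumption (A3) cannot be omitted from Lemma 4.1, even under (A1). Let $X=[0,1]$, $f_0\equiv0$, $f(x)=x$ and $z_0=(0,0)\in S(D)$. Choose $x_k=1$, $r_k=c_k-u_k$ and $s_k=\varepsilon_k=1+r_k$. Then $r_k\ge 0$, $H_k=\overline H=0$ and $x_k\in X_{r_k}(z_k)$ for all $k$. Assumption (A1) holds with $\eta=\theta=1$, but $c_k\to\infty$.

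**Remark 4.3** The proof of Lemma 4.1 uses that $m$ is finite, as it is in [4]. We make no claim about the infinite-dimensional settings of [3, 5].

## 5 A Consequence for the Practical Step-Size

This section is not needed for the results above. Put $L_k:=L(x_k,z_k)$. The experiments in [4, Section 6.2] use the rule

$$s_k=\delta\,\frac{\widehat H-L_k}{\|g_k\|^2}, \tag{7}$$

with fixed $\delta>0$ and a fixed overestimate $\widehat H>\overline H$. This rule gives no a priori bound on $s_k\|g_k\|$, but Lemma 4.1 needs none, and it yields finite termination. For other step-size rules, finite termination was proved in [2, 3] and [9, Theorem 2.2].

**Corollary 5.1** *Let $S(D)\ne\emptyset$, $\widehat H>\overline H$ and $\delta,\mu,M>0$. Suppose that, whenever Step k.1 is executed, $s_k$ is given by (7) and*

$$r_k\le\min\{\mu(\widehat H-L_k),\ M\|g_k\|\}. \tag{8}$$

*Then the algorithm stops after finitely many iterations. Condition (8) is automatic when $r_k=0$.*

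*Proof.* Suppose that the run is infinite. By (8) and (1),

$$(1+\mu)(\widehat H-L_k)\ge\widehat H-L_k+r_k\ge\widehat H-\overline H .$$

Hence, by (4) and (7),

$$d_k\ge\frac{\delta(\widehat H-L_k)}{\|g_k\|}\ge\frac{\delta(\widehat H-\overline H)}{(1+\mu)\max_{x\in X}\|f(x)\|}>0\qquad\text{for all }k.$$

Since (8) implies (A3), this contradicts Lemma 4.1. Finally, if $r_k=0$, then $L_k\le\overline H<\widehat H$, so (8) holds. □
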